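# The Exact Threshold for First-Order Characterizations of Local Weak Sharp Minima of Definable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich, Xiu, and Zhou characterized local weak sharp minima of Lipschitzian, regular, inf-differentiable functions by first-order conditions on the solution set. We determine how far these hypotheses can be relaxed for definable (for instance, semialgebraic) functions if the characterization is to survive adding a definable lower-$C^1$ function $g$. To a lower semicontinuous definable function $h$, calm from below at $x$, we attach a number $\Delta\in[0,\infty]$. If $x$ locally minimizes $h+g$ and the first-order condition holds with a constant $\eta>\Delta$, then $x$ is a weak sharp minimum. For every positive $\eta<\Delta$ we construct two such sums that satisfy the condition and have the same solution set and the same subderivatives on it, yet only one is weakly sharp. The equality $\Delta=0$ requires neither Lipschitz continuity nor regularity, but under both it is equivalent to inf-differentiability. Applications to semi-infinite programs and complementarity problems are given.

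**Key words.** weak sharp minima, inf-differentiability, subderivatives, definable functions, semi-infinite optimization, complementarity.

**AMS subject classifications.** 49J52, 90C26, 90C34, 03C64.

## 1 Introduction

The subject of this paper is the range of validity of first-order tests for weak sharp minima. Let $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be finite at $x$, and let $S=L_f(x):=\{z\mid f(z)=f(x)\}$. The point $x$ is a *local weak sharp minimum* of $f$ if, for some $\eta>0$,
$$\eta\operatorname{dist}(z,S)\le f(z)-f(x)\quad\text{for all } z\text{ near }x.\tag{1.1}$$
Differentiating this inequality at points of $S$ gives the necessary condition
$$\eta\operatorname{dist}(w,T_S(u))\le df(u)(w)\quad\text{for all } u\in S\text{ near }x\text{ and } w\in\mathbb R^n.\tag{1.2}$$

Conditions of this type were shown to be sufficient by Burke and Ferris [2] for convex functions and by Zheng and Yang [13] for smooth semi-infinite programs. Mordukhovich, Xiu, and Zhou [8] proved sufficiency when $f$ is Lipschitzian, regular at $x$, and *inf-differentiable* at $x$ relative to $S$. The last property means that
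$$\liminf_{z,u\to x,\ u\in S,\ z\ne u}\frac{f(z)-f(u)-df(u)(z-u)}{\|z-u\|}=0.\tag{1.3}$$
When (1.3) holds with $S=\mathbb R^n$, one simply calls $f$ inf-differentiable at $x$.

Later, Zheng and Ng [12] treated subsmooth semi-infinite programs, and Wei, Théra, and Yao [11] obtained primal criteria using Shapiro's contact property. Li, Meng, and Yang [7] proved that a different test, based on outer limiting subgradients [5], is exact for lower-$C^1$ functions. Individual examples show that regularity alone is too weak for results of this kind [6, 7]. To our knowledge, these works leave open which hypothesis is actually needed.

The question has to be asked about a family of functions, since for a single function the test may be valid by accident. We take the family $h+g$, where $h$ is fixed and $g$ is a lower-$C^1$ perturbation in the same variables. For definable data the answer is given by one number, the *short-range defect* $\Delta(h;x)$. For Lipschitzian $h$, it measures the failure of (1.3) on those pairs with $\|z-u\|=o(\|u-x\|)$.

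Our main result, Theorem 4.2, turns every lower semicontinuous definable function that is calm from below at $x$ into a counterexample for each positive $\eta<\Delta(h;x)$. Theorem 4.1 shows that no counterexample with a local minimum at $x$ exists for $\eta>\Delta(h;x)$. For definable Lipschitzian functions this locates the limit of the results in [8]:

- At regular points, inf-differentiability of $h$ cannot be weakened.
- Without regularity it can be weakened, so as to cover $\|z\|_1-\|z\|$, for example. However, a function with zero defect everywhere is inf-differentiable outside a finite set.
- The same number $\Delta(h;x)$ is the exact threshold for the outer limiting subgradient test.

Section 2 fixes the tools, and Section 3 studies the defect. The threshold theorems are proved in Section 4. Sections 5 and 6 treat semi-infinite programs and complementarity problems, and Section 7 discusses the scope of the results.

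## 2 Preliminaries from Generalized Differentiation and Tame Geometry

Our notation follows [8, 9]. The norm is Euclidean, $B$ is the closed unit ball, $B(x,r):=x+rB$, and $[a]_+:=\max\{a,0\}$. We write $T_S(u)$ for the contingent cone, $\widehat N_S(u)$ for its polar, and $P_S$ for the projection onto $S$. The subderivative is
$$df(u)(w):=\liminf_{\tau\downarrow0,\ w'\to w}\frac{f(u+\tau w')-f(u)}{\tau}.$$
The Fréchet, limiting, and Clarke subdifferentials are $\widehat\partial f$, $\partial f$, and $\overline\partial f$. A locally Lipschitzian function is *regular* at $x$ if they coincide there. A function $h$ is *calm from below* at $x$ if $h(z)\ge h(x)-M\|z-x\|$ near $x$ for some $M$.

We call $g$ *admissible* at $x$ if it is Lipschitzian and directionally differentiable around $x$ and inf-differentiable at $x$. Lower-$C^1$ functions, which are locally maxima of compact families of $C^1$ functions, are admissible [8, Theorem 3.8]. For admissible $g$ we have $d(h+g)(u)=dh(u)+dg(u)$ at all $u\in\operatorname{dom}h$ near $x$. All our statements are local, so perturbations need only be defined near $x$.

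**Lemma 2.1 (elementary estimates).** *Let $x\in S\subset L_f(x)$, with $S$ locally closed at $x$.*

(i) *If $df(u)\ge\varphi$ for a continuous positively homogeneous function $\varphi$, then $f(z)\ge f(u)+\varphi(z-u)-o(\|z-u\|)$.*

(ii) *Inequality (1.1) implies (1.2) with the same $\eta$.*

(iii) *Condition (1.2) implies $\widehat N_S(u)\cap\eta B\subset\widehat\partial f(u)$ for all $u\in S$ near $x$.*

**Proof.** Assertion (i) follows from the compactness of the unit sphere. For (ii), the subderivative of $\operatorname{dist}(\cdot,S)$ at $u\in S$ is $\operatorname{dist}(\cdot,T_S(u))$; see [9, Example 8.53]. For (iii), every $v\in\widehat N_S(u)\cap\eta B$ satisfies $\langle v,w\rangle\le\eta\operatorname{dist}(w,T_S(u))\le df(u)(w)$. □

Throughout, *definable* refers to a fixed o-minimal expansion of the real field; the reader may take it to mean semialgebraic. Objects obtained from definable ones by first-order formulas, including subderivatives, are definable. We use the following facts, the first two from [3] and the third from [1].

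**(D1)** A definable function $a:(0,t_0)\to\mathbb R$ is $C^1$ and constant or strictly monotone near $0$. Hence $a$ and $a'$ have limits at $0$ in $[-\infty,\infty]$, and $a(t)/t\to c\in\mathbb R$ implies $a'(t)\to c$. A positive definable function tending to $0$ can serve as a new parameter near $0$.

**(D2)** Each point in the closure of a definable set is the limit of a definable curve in that set. A definable family of nonempty sets has a definable selection. Countable definable sets are finite.

**(D3)** A definable locally Lipschitzian function $f$ is directionally differentiable and semismooth. In particular, $\langle v,z-x\rangle=f(z)-f(x)+o(\|z-x\|)$ as $z\to x$, uniformly in $v\in\overline\partial f(z)$.

## 3 The Short-Range Defect

Let $h$ be lower semicontinuous (l.s.c.) and finite at $x$. For $M>0$ put
$$A_M:=\{u\in\operatorname{dom}h\mid h(z)\ge h(u)-M\|z-u\|\ \text{ for all } z\in B(x,1/M)\},$$
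$$d_Mh(u)(w):=\inf_{w'}\{dh(u)(w')+M\|w-w'\|\}.$$
If $u\in A_M$ and $\|u-x\|<1/M$, then $d_Mh(u)$ is finite and positively homogeneous. It is the greatest $M$-Lipschitzian minorant of $dh(u)$. Both $A_M$ and $d_Mh$ increase with $M$.

**Definition 3.1 (short-range defect).** *The short-range defect of $h$ at $x$ relative to $S$ is*
$$\Delta(h;x\,|\,S):=\sup_{M>0}\ \limsup_{\substack{u\to x,\ u\in S\cap A_M\setminus\{x\}\\ 0<\|z-u\|/\|u-x\|\to0}}\frac{[d_Mh(u)(z-u)-h(z)+h(u)]_+}{\|z-u\|},$$
*where an upper limit over an empty family is $0$. We write $\Delta(h;x)$ when $S=\mathbb R^n$.*

The parameter $M$ matters only for non-Lipschitzian functions.

**Proposition 3.2 (basic properties of the defect).**

(i) *If $h$ is Lipschitzian around $x$, then*
$$\Delta(h;x\,|\,S)=\limsup_{\substack{u\to x,\ u\in S\setminus\{x\}\\ 0<\|z-u\|/\|u-x\|\to0}}\frac{[dh(u)(z-u)-h(z)+h(u)]_+}{\|z-u\|}.\tag{3.1}$$
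*In this case inf-differentiability relative to $S$ implies $\Delta(h;x\,|\,S)=0$.*

(ii) *For finitely many Lipschitzian directionally differentiable functions, the defect of the sum is at most the sum of the defects. The defect of the maximum is at most the largest defect.*

(iii) *The indicator function of a closed set $C\ni x$ has defect $0$ if*
$$\operatorname{dist}(z-u,T_C(u))=o(\|z-u\|)\quad\text{as } u\to x,\ \ u,z\in C,\ \ \|z-u\|=o(\|u-x\|),\tag{3.2}$$
*and defect $\infty$ otherwise.*

**Proof.** In (i), for large $M$ the set $A_M$ contains a neighborhood of $x$ on which $d_Mh=dh$. The sum rule in (ii) is immediate from (3.1). If $h=\max_ih_i$, then $dh(u)(z-u)=dh_i(u)(z-u)$ for some $i$ active at $u$, and $h(z)-h(u)\ge h_i(z)-h_i(u)$ for this $i$. In (iii) we have $A_M=C$ and $d_Mh(u)=M\operatorname{dist}(\cdot,T_C(u))$. □

**Theorem 3.3 (zero defect versus inf-differentiability).** *Let $h$ be definable and locally Lipschitzian on an open set $U\ni x$.*

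(i) *If $h$ is regular at $x$, then $\Delta(h;x)=0$ if and only if $h$ is inf-differentiable at $x$.*

(ii) *If $\Delta(h;\cdot)=0$ on $U$, then $h$ is inf-differentiable at all but finitely many points of $U$.*

**Proof.** Let $\Delta^*(x)$ be the upper limit of the quotient in (3.1) over all pairs $u\ne z$ tending to $x$. The lower limit in (1.3) with $S=\mathbb R^n$ is never positive, by [8, Proposition 3.2]. Hence inf-differentiability at $x$ means $\Delta^*(x)=0$.

For (i), normalize $x=0$ and $h(0)=0$. Let $u,z\to0$ and $v\in\overline\partial h(u)$. By (D3), $\langle v,u\rangle=h(u)+o(\|u\|)$. Regularity and the outer semicontinuity of $\overline\partial h$ give $\langle v,z\rangle\le h(z)+o(\|z\|)$. Since $dh(u)$ is dominated by the support function of $\overline\partial h(u)$,
$$dh(u)(z-u)-h(z)+h(u)\le o(\|u\|+\|z\|).$$
So every sequence of pairs whose quotients have a positive limit satisfies $\|z-u\|=o(\|u\|)$. Therefore $\Delta^*(0)=\Delta(h;0)$.

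For (ii), formula (3.1) gives $\limsup_{u\to x,\,u\ne x}\Delta^*(u)\le\Delta(h;x)=0$ at every $x\in U$. Thus no set $\{\Delta^*\ge1/k\}$ accumulates in $U$. The definable set $\{\Delta^*>0\}$ is therefore countable, hence finite. □

**Example 3.4 (defect and regularity are independent).** A positively homogeneous function that is $C^1$ off the origin has zero defect at $0$, because its gradient depends uniformly continuously on $z/\|z\|$. By Proposition 3.2, $\|z\|_1-\|z\|$ has zero defect at $0$ as well. For $n\ge2$ it is not regular there. It also violates (1.3) relative to its zero set, as the points $u=te_1$ and $z=te_2$ show.

On the other hand, let $h(t,y):=\min\{|y|,\,||y|-2t^2|\}$. It equals $|y|+O(t^2)$ and its gradients have the form $(O(t),\pm1)$, so it is regular at $0$. Its Lipschitz modulus there is $1$, and the pairs $u=(t,t^2-t^3)$, $z=(t,2t^2)$ give $\Delta(h;0)=2$.

## 4 The Threshold for Characterizations of Local Weak Sharp Minima

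We begin with sufficiency. The projection argument in the first half of the proof is that of [8, 13]. Treating $x$ separately from the other solutions is in the spirit of [4] and [8, Theorem 4.3].

**Theorem 4.1 (sufficiency above the threshold).** *Let $f=h+g$, where $h$ is l.s.c. and finite at $x$, and $g$ is admissible at $x$. Let $x\in S\subset L_f(x)$, with $S$ locally closed at $x$. Assume that one of the following holds:*

(a) *$h$ is Lipschitzian around $x$ and directionally differentiable at $x$;*

(b) *$x$ is a local minimizer of $f$ and $S$ is definable.*

*If (1.2) holds with $\eta>\Delta(h;x\,|\,S)$, then (1.1) holds with every positive constant $\kappa<\eta-\Delta(h;x\,|\,S)$.*

**Proof.** Normalize $x=0$ and $f(0)=0$. Let $K$ be a Lipschitz constant of $g$ near $0$. In either case we can fix $M\ge K+\eta$ so large that every $u\in S$ near $0$ belongs to $A_M$. By (1.2), the $M$-Lipschitzian function $\eta\operatorname{dist}(\cdot,T_S(u))-dg(u)$ is a minorant of $dh(u)$, and hence of $d_Mh(u)$.

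Combine this with Definition 3.1 and the inf-differentiability of $g$. We obtain $\theta\in(0,1/2)$ such that
$$f(z)\ge\eta\operatorname{dist}(z-u,T_S(u))-(\eta-\kappa)\|z-u\|$$
whenever $u\in S$ is near $0$ and $\|z-u\|\le2\theta\|u\|$. If $u\in P_S(z)$, then $\operatorname{dist}(z-u,T_S(u))=\|z-u\|$. Consequently, for $z$ near $0$,
$$\operatorname{dist}(z,S)\le\theta\|z\|\quad\Longrightarrow\quad f(z)\ge\kappa\operatorname{dist}(z,S).\tag{4.1}$$

Next fix a unit vector $w\in T:=T_S(0)$ and put $\sigma(t):=\operatorname{dist}(tw,S)/t$. This function is continuous and has lower limit $0$ as $t\downarrow0$. We claim that $\sigma(t)\to0$.

In case (b) this follows from (D1). If it failed in case (a), the intermediate value theorem would give $c\in(0,\theta]$ and $t_k\downarrow0$ with $\sigma(t_k)=c$. Then $f(t_kw)\ge\kappa ct_k$ by (4.1). But $f'(0;w)$ exists, and it equals $0$ because $f$ is Lipschitzian and vanishes on $S$. This proves the claim.

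The convergence is uniform in $w$, since $\sigma(t)$ is $1$-Lipschitzian in $w$. Hence $\operatorname{dist}(z,S)\le\operatorname{dist}(z,T)+o(\|z\|)$. Condition (1.2) at $u=0$ and Lemma 2.1(i) now give
$$f(z)\ge\eta\operatorname{dist}(z,S)-o(\|z\|).$$
For small $z$ with $\operatorname{dist}(z,S)>\theta\|z\|$, the right-hand side is at least $\kappa\operatorname{dist}(z,S)$. Together with (4.1), this completes the proof. □

Case (a) with $g=0$ contains the implication (ii)⇒(i) of [8, Theorem 4.2]. Our main result shows that the threshold cannot be lowered for any definable $h$ that is calm from below. Calmness is no restriction here: without it, no Lipschitzian perturbation of $h$ has a local minimum at $x$.

**Theorem 4.2 (counterexamples below the threshold).** *Let $h$ be l.s.c., definable, finite at $x$, and calm from below at $x$. Let $0<\eta<\Delta(h;x)$ and $N\in\mathbb N$. Then there are definable $C^1$ functions $c$ and $c_{ij}$ near $x$ such that*
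$$f_i:=h+c+\sum_{j=1}^{2n-1}[c_{ij}]_+,\qquad i=0,1,\tag{4.2}$$
*have the following properties on a neighborhood of $x$.*

(i) *Both functions are nonnegative and have the same zero set $S$, a $C^1$ arc with endpoint $x$.*

(ii) *They coincide near each point of $S\setminus\{x\}$, and $df_0(u)=df_1(u)$ for all $u\in S$.*

(iii) *Both satisfy (1.2) with the constant $\eta$.*

(iv) *The function $f_1$ satisfies (1.1) with the constant $\eta$, while $f_0(z)=o(\operatorname{dist}(z,S)^N)$ along a curve outside $S$ tending to $x$.*

**Proof.** Normalize $x=0$ and $h(0)=0$. Choose $M$ and $\varepsilon>0$ so that $0\in A_M$ and the upper limit in Definition 3.1 for this $M$ exceeds $\eta+4\varepsilon$.

*Step 1: a curve along which the defect occurs.* Apply (D2) to the triples $(u,z,\|z-u\|/\|u\|)$ whose quotient in Definition 3.1 exceeds $\eta+4\varepsilon$. We obtain definable curves $u(t)\in A_M$ and $z(t)$, parametrized by $t=\|u(t)\|$, with
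$$0<\lambda(t):=\|z(t)-u(t)\|=o(t).$$
Put $b(t):=h(u(t))$. Since $0$ and $u(t)$ lie in $A_M$, we have $|b(t)|\le Mt$. By (D1), as $t\downarrow0$,
$$u'(t)\to d,\qquad b'(t)\to b_0,\qquad (z(t)-u(t))/\lambda(t)\to e,$$
where $\|d\|=\|e\|=1$ and $|b_0|\le M$.

The functions $\varphi_t:=d_Mh(u(t))$ converge pointwise by (D1). They are $M$-Lipschitzian, so the convergence is uniform on $B$. The limit $\varphi_0$ is $M$-Lipschitzian and positively homogeneous. With $\alpha:=\varphi_0(e)\le M$ we get
$$h(z(t))-b(t)\le(\alpha-\eta-4\varepsilon+o(1))\lambda(t).\tag{4.3}$$

*Step 2: the direction $e$ is transversal to the curve.* Suppose that $e=\sigma d$ with $\sigma=\pm1$. Then $z(t)=u(t+\sigma\lambda)+o(\lambda)$. Since $u(t+\sigma\lambda)\in A_M$,
$$h(z(t))\ge b(t+\sigma\lambda)-o(\lambda)=b(t)+\sigma b_0\lambda-o(\lambda).$$
On the other hand, $\varphi_t(\sigma u'(t))\le dh(u(t))(\sigma u'(t))\le\sigma b'(t)$, so $\alpha\le\sigma b_0$. These two facts contradict (4.3).

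Thus there is a linear functional $\pi$ with $\pi(d)=1$ and $\pi(e)=0$. Put $Y:=\ker\pi$. Reparametrize the curves so that $\pi(u(t))=t$; this preserves all the limits above.

The number $t':=\pi(z(t))$ equals $t+o(\lambda)$. Hence the vector $z(t)-u(t')\in Y$ equals $\lambda(e+o(1))$, and $b(t')=b(t)+o(\lambda)$. Regarding this vector as a function of $t'$, we obtain a definable curve $w(t)\in Y$ such that, for small $t>0$,
$$0<\ell(t):=\|w(t)\|=o(t),\qquad \frac{w(t)}{\ell(t)}\to e,\qquad h(u(t)+w(t))-b(t)\le(\alpha-\eta-3\varepsilon)\ell(t).\tag{4.4}$$
Since $u(t)\in A_M$ and $\alpha\le M$, this forces $\eta+3\varepsilon\le2M$.

For small $t$ we also have $dh(u(t))\ge\varphi_t\ge\varphi_0-\frac\varepsilon2\|\cdot\|$. By Lemma 2.1(i) and (D2), there is a definable function $r(t)>0$ with
$$h(u(t)+q)-b(t)\ge\varphi_0(q)-\varepsilon\|q\|\quad\text{whenever }\|q\|\le r(t).\tag{4.5}$$

*Step 3: the critical tilt.* For $q\in Y$ put $s:=\langle q,e\rangle$. Let $q_1,\dots,q_{n-2}$ be the remaining coordinates of $q$ in an orthonormal basis of $Y$ that contains $e$. For $a\ge0$ define
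$$\rho_a(q):=[-s]_++[s-a]_++\sum_j|q_j|.$$
If $s^*$ is the point of $[0,a]$ nearest to $s$, then $\|q-s^*e\|\le\rho_a(q)$. Hence $\|q\|\le s^*+\rho_a(q)$, which gives
$$\rho_a(q)<\|q\|/2\quad\Longrightarrow\quad\|q\|<2a\ \text{ and }\ s>\|q\|/2.\tag{4.6}$$

Set $L:=8M$ and
$$Q(t):=\{q\in Y\mid 0<\|q\|\le2\ell(t),\ s\ge\|q\|/2\},$$
$$E(t,q):=h(u(t)+q)-b(t)+L\rho_{\ell(t)}(q),\qquad\beta(t):=\inf_{q\in Q(t)}\frac{E(t,q)}{s}.$$
On $Q(t)$ we have $\|q\|\le s+\rho_\ell(q)$, so $E\ge-M\|q\|+L\rho_\ell\ge-Ms$. For small $t$ the point $w(t)$ lies in $Q(t)$, and it has $s=(1+o(1))\ell$ and $\rho_\ell=o(\ell)$. Thus (4.4) yields
$$-M\le\beta(t)\le\alpha-\eta-2\varepsilon\le M.\tag{4.7}$$

If $q\in Q(t)$ and $\|q\|\le r(t)$, then $\varphi_0(q)\ge\alpha s-M\rho_\ell(q)$. By (4.5) and (4.7),
$$E(t,q)\ge(\alpha-\varepsilon)s+(L-M-\varepsilon)\rho_\ell(q)\ge\beta(t)s+\eta\|q\|.\tag{4.8}$$
So minimizing sequences for $\beta(t)$ stay away from $q=0$. By lower semicontinuity the infimum is attained, and we select a minimizer $\bar q(t)\in Q(t)$ definably.

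*Step 4: the perturbations.* Let $\beta_0:=\lim_{t\downarrow0}\beta(t)$, $a_0:=\ell$, and $a_1:=\min\{\ell,r/2\}$. For $t\le0$ set $u(t):=td$, $b(t):=b_0t$, and $a_i(t):=0$. By (D1), the extended functions are $C^1$ near $0$.

Take a semialgebraic $C^1$ function $\chi:\mathbb R\to[0,1]$ with compact support that equals $1$ on $[-1,1]$. Define
$$\zeta(t,s):=\begin{cases}\beta_0s+(\beta(t)-\beta_0)\,s\,\chi(s/t)&\text{if }t>0,\\ \beta_0s&\text{if }t\le0.\end{cases}$$
For $t>0$, the partial derivatives of the correction term are $O(|\beta(t)-\beta_0|+t|\beta'(t)|)$, uniformly in $s$. This quantity tends to $0$, by (D1) applied to $t(\beta(t)-\beta_0)$. The correction term itself is $o(t)$, so $\zeta$ is $C^1$. Moreover, $|\zeta(t,s)|\le M|s|$, and $\zeta(t,s)=\beta(t)s$ for $q\in Q(t)$ and small $t>0$.

Give each point $p$ near $0$ the $C^1$ coordinates $t:=\pi(p)$ and $q:=p-u(t)\in Y$. Define
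$$H(p):=h(p)-b(t)-\zeta(t,s),\qquad G_i(p):=H(p)+L\big([-t]_++\rho_{a_i(t)}(q)\big),$$
$$f_i(p):=G_i(p)+\big([-t]_+^2+\|q\|^2\big)^N.$$
These functions have the form (4.2), the $c_{ij}$ being $-Lt$, $-Ls$, $L(s-a_i(t))$, and $\pm Lq_j$.

*Step 5: verification.* Let $S:=\{u(t)\mid t\ge0\}$ and $D(p):=[-t]_++\|q\|$, so that $D\ge\operatorname{dist}(\cdot,S)$. There are three cases.

- If $t\le0$, then $0\in A_M$ gives $H\ge-2MD$. Since $\rho_0(q)\ge\|q\|$, we get $G_i\ge6MD\ge\eta D$.
- If $t>0$ and $\rho_{a_i}(q)\ge\|q\|/2$, then $u(t)\in A_M$ gives $H\ge-2M\|q\|$. Hence $G_i\ge2M\|q\|\ge\eta D$.
- Otherwise (4.6) shows that $q\in Q(t)$, so $G_i\ge E(t,q)-\beta(t)s\ge0$. For $i=1$ it also gives $\|q\|\le r(t)$, and then $G_1\ge\eta D$ by (4.8).

Both $f_i$ vanish on $S$, and the last term of $f_i$ is positive off $S$. This proves (i) and the first part of (iv).

At $\bar p(t):=u(t)+\bar q(t)$ we have $G_0=0$, so $f_0(\bar p(t))=\|\bar q(t)\|^{2N}$. The map $p\mapsto q$ is Lipschitzian and vanishes on $S$. Hence $0<\|\bar q(t)\|\le C\operatorname{dist}(\bar p(t),S)$ for a constant $C$, and the rest of (iv) follows.

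Near each point of $S\setminus\{0\}$ we have $s<a_1(t)\le a_0(t)$, so $f_0=f_1$ there. The two perturbations of $h$ differ by at most $La_0(t)=o(\|p\|)$, so the subderivatives also agree at $0$. This proves (ii). Finally, $f_1$ satisfies (1.2) by Lemma 2.1(ii), and $f_0$ does by (i) and (ii). □

The arc $S$ is Clarke regular. By Lemma 2.1(iii), the function $f_0$ therefore satisfies all the primal, dual, and mixed conditions of [8, Theorems 4.1–4.3]. If $h$ is Lipschitzian and regular at $x$, then so are $f_0$ and $f_1$. In that case their Fréchet, limiting, and Clarke subdifferentials also agree at every point of $S$.

**Corollary 4.3 (the optimal hypothesis).** *Let $h$ be l.s.c., definable, finite at $x$, and calm from below at $x$. Let $\mathcal F$ consist of the functions $h+g$, with $g$ definable and lower-$C^1$, that have a local minimum at $x$. The following are equivalent.*

(i) *$\Delta(h;x)=0$.*

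(ii) *For every $f\in\mathcal F$, the point $x$ is a local weak sharp minimum if and only if (1.2) holds for some $\eta>0$.*

(iii) *Within $\mathcal F$, weak sharpness at $x$ is determined by the set $L_f(x)$ near $x$ and the subderivatives of $f$ at its points.*

*If $h$ is Lipschitzian around $x$ and regular at $x$, these statements are also equivalent to the inf-differentiability of $h$ at $x$.*

**Proof.** Theorem 4.1(b) and Lemma 2.1(ii) give (i)⇒(ii), and (ii)⇒(iii) is clear. Theorem 4.2 gives (iii)⇒(i). The last assertion is Theorem 3.3(i). □

We turn to the test that uses points outside $S$. For locally Lipschitzian $f$, the *outer limiting subdifferential* $\partial^>f(x)$ consists of the limits of $v_k\in\widehat\partial f(z_k)$ with $z_k\to x$ and $f(z_k)>f(x)$. At a local minimizer, the condition $0\notin\partial^>f(x)$ is sufficient for weak sharpness [5]. It is necessary for lower-$C^1$ functions [7].

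**Theorem 4.4 (threshold for outer limiting subgradients).** *Let $h$ be definable and Lipschitzian around $x$.*

(i) *Let $g$ be definable and admissible at $x$. If $f=h+g$ satisfies (1.1) with $\eta>\Delta(h;x)$, then $0\notin\partial^>f(x)$.*

(ii) *If $0<\eta<\Delta(h;x)$, there is a function $f$ of the form (4.2) that satisfies (1.1) with the constant $\eta$ and has $0\in\partial^>f(x)$.*

**Proof.** (i) Normalize $x=0$ and $f(0)=0$. By Proposition 3.2 we can fix $\kappa$ with $\Delta(f;0)<\kappa<\eta$. Let $z\notin S$ be near $0$, and let $v\in\widehat\partial f(z)$ and $u\in P_S(z)$. Apply (3.1) with base point $z$. For some fixed $\theta>0$, the inequality $\|u-z\|\le\theta\|z\|$ implies
$$\langle v,u-z\rangle\le f(u)-f(z)+\kappa\|u-z\|\le-(\eta-\kappa)\|u-z\|,$$
so $\|v\|\ge\eta-\kappa$. If instead $\|u-z\|>\theta\|z\|$, then (D3) gives $\|v\|\ge f(z)/\|z\|-o(1)\ge\eta\theta-o(1)$.

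(ii) We continue the proof of Theorem 4.2, with $M$ chosen to be at least a Lipschitz constant of $h$. Let $s^*\in[0,\ell]$ be associated with $\bar q(t)$ as in Step 3. Then
$$0=G_0(u(t)+\bar q(t))\ge G_0(u(t)+s^*e)+(L-2M)\rho_\ell(\bar q(t)).$$
Since $G_0\ge0$, we get $\bar q(t)=a(t)e$ with $0<a(t)\le\ell(t)$. Extend $a$ by zero to $t\le0$. By (D1) it is $C^1$ near $0$, with $a'(0)=0$.

The function $s\mapsto H(u(t)+se)$ is nonnegative on $[0,a(t)]$ and vanishes at both endpoints. By (4.8), it is at least $\eta s$ for $0\le s\le a_1(t)$. Define
$$f(p):=H(p)+\eta(a(t)-s)+L'\big([-t]_++\rho_{a(t)}(q)\big),$$
where $L'-\eta$ is a Lipschitz constant for the sum of the first two terms.

Let $p^*:=u([t]_+)+s^*e$, where $s^*$ is now the point of $[0,a(t)]$ nearest to $s$. Then
$$f(p)\ge f(p^*)+\eta\|p-p^*\|,\qquad f(p^*)\ge\eta(a(t)-s^*).$$
So the zero set of $f$ is the arc $\{u(t)+a(t)e\mid t\ge0\}$, and (1.1) holds with the constant $\eta$.

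Fix a small $t_0>0$. For $p$ near $u(t_0)$ we have $f(p)\ge f(p^*)\ge\eta a(\pi(p))$, with equality at $u(t_0)$. Hence $f(u(t_0))>0$ and $\eta a'(t_0)\nabla\pi\in\widehat\partial f(u(t_0))$. Letting $t_0\downarrow0$ gives $0\in\partial^>f(0)$. □

**Example 4.5 (definability cannot be dropped from Theorem 4.2).** Let $A:=\bigcup_{k\ge1}[2^{-k},2^{-k}+4^{-k}]$, and define $h(z):=\int_0^{|z|}(1-\mathbf 1_A)$ on $\mathbb R$. This function is $1$-Lipschitzian and equals $|z|+O(z^2)$, so it is regular at $0$. The pairs $u=2^{-k}+4^{-k}/2$ and $z=u-3^{-k}$ show that $\Delta(h;0)\ge1$.

Now let $g$ be lower-$C^1$, and suppose that $f=h+g$ satisfies (1.2). If complementary intervals of $S$ with both endpoints in $S$ converged to $0$, Lemma 2.1(iii) would give $\pm\eta\in\partial f(0)=\widehat\partial f(0)$. This would make $0$ isolated in $S$, a contradiction. So on each side of $0$ the set $S$ either contains or misses a small interval. By Lemma 2.1(i), $0$ is a weak sharp minimum.

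**Remark 4.6 (the choice of tangent cone).** We use the contingent cone because the Clarke-cone conditions in [8, Theorems 4.1(d) and 4.2(iii)] are not necessary under the hypotheses stated there. Let $k$ vanish for $t\le0$ and interpolate $t^2$ linearly between the nodes $2^{-j}$. Then $k$ is strictly differentiable at $0$, and $f(t,y):=|y-k(t)|$ is Lipschitzian, regular, inf-differentiable, and weakly sharp at the origin. Yet at each corner $u$ of the graph of $k$ the Clarke tangent cone is $\{0\}$, while $df(u)$ vanishes along the adjacent edges. The Clarke normal cone there is $\mathbb R^2$, while the first components of subgradients tend to $0$ as $u\to0$.

## 5 Applications to Semi-Infinite Programming

Consider the program
$$\text{minimize } h(z)+c(z)\quad\text{subject to}\quad\phi(z,s)\le0\ \text{ for all } s\in\Omega,\tag{5.1}$$
where $c$ and $\phi$ are $C^1$, and $\Omega\subset\mathbb R^m$ is compact and carries a finite Borel measure $\mu$ with full support. For a feasible point $x$, let $S$ be the set of feasible points with the same objective value. Put
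$$\psi(z):=\int_\Omega[\phi(z,s)]_+\,d\mu(s).$$

Following [8], we call $x$ a *SIP local weak sharp minimum* if (1.1) holds for this $S$ and $f=h+c+\psi$. With $\Omega_0(u):=\{s\mid\phi(u,s)=0\}$, condition (1.2) becomes
$$\eta\operatorname{dist}(w,T_S(u))\le dh(u)(w)+\langle\nabla c(u),w\rangle+\int_{\Omega_0(u)}[\langle\nabla_z\phi(u,s),w\rangle]_+\,d\mu(s)\tag{5.2}$$
for all $u\in S$ near $x$ and all $w$. Smooth objectives are treated in [8, Theorem 5.3]. We can say exactly which definable Lipschitzian terms may be added to them.

**Theorem 5.1 (permissible nonsmooth objectives).** *Let $h$ be definable and Lipschitzian around $x$. The existence of $\eta>0$ satisfying (5.2) characterizes SIP local weak sharp minima at $x$ for all programs (5.1) if and only if $\Delta(h;x)=0$. If $\Delta(h;x)>0$, the characterization already fails for a program with $2n-1$ constraints and the counting measure.*

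**Proof.** The function $c+\psi$ is admissible at $x$; see [8, Lemma 5.1]. If $\Delta(h;x)=0$, apply Theorem 4.1(a) and Lemma 2.1(ii). Otherwise take $c$ and the constraints $c_{0j}\le0$ from Theorem 4.2. The arc constructed there is feasible and is the zero set of $f_0$. It therefore agrees with the present set $S$ near $x$, so (5.2) holds while (1.1) fails. □

Since Section 4 allows infinite values, it also covers geometric constraints.

**Corollary 5.2 (permissible constraint sets).** *Let $C\ni x$ be closed and definable, with indicator function $\iota_C$. Condition (1.2) characterizes weak sharpness at $x$ for all $f=\iota_C+g$, with $g$ definable, lower-$C^1$, and locally minimized over $C$ at $x$, if and only if (3.2) holds. If (3.2) fails, there are counterexamples for every $\eta>0$.*

**Proof.** Combine Proposition 3.2(iii), Theorem 4.2, and Corollary 4.3. □

By scaling and compactness, (3.2) holds at the vertex of any closed cone that is a $C^1$ manifold elsewhere. This includes nonregular sets such as the cone of matrices of rank at most one.

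For the complementarity set $\{(a,b)\in\mathbb R^k_+\times\mathbb R^k_+\mid\langle a,b\rangle=0\}$, condition (3.2) holds at the origin exactly when $k=1$. For $k\ge2$ it is violated by $u=(te_2+t^2e_1,0)$ and $z=(te_2,t^2e_1)$.

## 6 Applications to Semi-Infinite Complementarity Problems

Let $\Omega$ be compact and let $F:\mathbb R^n\times\Omega\to\mathbb R^n$ be $C^1$. Denote by $S$ the solution set of
$$z\ge0,\quad F(z,s)\ge0,\quad\langle z,F(z,s)\rangle=0\quad\text{for all } s\in\Omega.$$

The squared Fischer–Burmeister residual $r_{\rm FB}$ used in [8, Theorem 6.2] is locally $O(\operatorname{dist}(\cdot,S)^2)$. It therefore has a linear error bound only at interior points of $S$. The informative question concerns $\sqrt{r_{\rm FB}}$. The modulus of the Fischer–Burmeister function lies between $(2-\sqrt2)|\min\{a,b\}|$ and $(2+\sqrt2)|\min\{a,b\}|$ by [10], so $\sqrt{r_{\rm FB}}$ is comparable to
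$$R(z):=\max_{i,\,s}|\min\{z_i,F_i(z,s)\}|.$$
This residual need not be regular or inf-differentiable. Put $m_i(z):=\max_sF_i(z,s)$.

**Theorem 6.1 (error bounds under a linear gap condition).** *Let $x\in S$. Suppose there is $\gamma>0$ such that, for every $i$ and every $u\in S$ near $x$,*
$$u_i+m_i(u)=0\quad\text{or}\quad u_i+m_i(u)\ge\gamma\|u-x\|.\tag{6.1}$$
*Then $R$ has a local error bound (1.1) at $x$ if and only if it satisfies (1.2) for some $\eta>0$.*

**Proof.** The residual $R$ is the maximum of the lower-$C^1$ functions $-z_i$ and $\max_s(-F_i(z,s))$ and of the functions $k_i(z):=\min\{z_i,m_i(z)\}$. All of them are locally Lipschitzian and directionally differentiable. By Proposition 3.2, Theorem 4.1(a), and Lemma 2.1(ii), it suffices to show that $\Delta(k_i;x\,|\,S)=0$.

For $u\in S$, the numbers $u_i$ and $m_i(u)$ are nonnegative and one of them vanishes. In the second case of (6.1), $k_i$ therefore coincides with $z_i$ or with $m_i$ on $B(u,\theta\|u-x\|)$, for a fixed small $\theta>0$. In the first case, $dk_i(u)(w)=\min\{w_i,dm_i(u)(w)\}$. In both cases the quotient in (3.1) for $k_i$ is at most that for $m_i$. The latter tends to $0$ because $m_i$ is lower-$C^1$. □

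**Example 6.2 (the linear order in (6.1) is optimal).** Let $\omega$ be any $C^1$ function with $\omega(0)=\omega'(0)=0$ and $\omega(t)>0$ for $t>0$. Take $\Omega$ to be a singleton and
$$F(z):=(z_1z_2,\ \omega(z_1)-z_2).$$
Then $S=\mathbb R_+\times\{0\}$, and the two gaps at $u=(t,0)$ are $t$ and $\omega(t)$. We have $dR(u)(w)\ge|w_2|$ for $t>0$, and $dR(0)(w)=\max\{[-w_1]_+,|w_2|\}$. So (1.2) holds at the origin with $\eta=1/\sqrt2$. However, for small $t>0$ the point $z=(t,\omega(t))$ satisfies $R(z)=t\operatorname{dist}(z,S)$, so there is no error bound.

## 7 Concluding Remarks

For l.s.c. definable functions that are calm from below, the short-range defect is the exact threshold above which (1.2) certifies weak sharpness of a local minimizer under all definable lower-$C^1$ perturbations. When the defect is positive, no other condition on the solution set and the subderivatives along it can characterize weak sharpness in that family.

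Two questions remain open. Example 4.5 shows that the threshold must be described differently outside the definable setting. Also, our perturbations are built from $C^1$ functions, and we do not know the threshold when only lower-$C^2$ perturbations are allowed.
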